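\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{{\mathcal{S}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hV}{\widehat V}
\newcommand{\hP}{\widehat P}
\newcommand{\algo}{\texttt{PlanEx}}

\title{A Short Regret Analysis of Model-based Reinforcement Learning\\ with Randomized Reward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model-based agent can explore by planning with a randomly perturbed reward. The main theorem of Wang and Li (2023) bounds the expected regret of such an algorithm, \algo, by $\cO((d_\cS+d_\phi)^{3/2}H^{7/2}\log^2(K)\sqrt K)$ on the kernelized nonlinear regulator. We give a short proof for the same algorithm, parameters and assumptions, and improve $H^{7/2}\log^2K$ to $H^{5/2}\log^{3/2}K$. The proof resamples the reward noise of one step at a time and uses the overlap between Gaussian transitions. The hidden constant is exponential in the squared signal-to-noise ratio of the dynamics, which the theorem treats as fixed. An example shows that no proof can avoid this dependence. It also refutes the partial optimism lemma on which the original argument rests.
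\end{abstract}

\section{Introduction}

In model-based reinforcement learning (MBRL), an agent estimates the dynamics from its observations and plans in the estimated model. For the kernelized nonlinear regulator (KNR) \citep{mania,kakade}, planning optimistically over a confidence set of models gives $\widetilde\cO(\sqrt K)$ regret in $K$ episodes, but this search is intractable in general. \citet{wang} replace it by one call to an ordinary planner, with Gaussian noise added to the reward. Their main theorem is a $\widetilde\cO(\sqrt K)$ regret bound for the resulting algorithm, \algo.

Their argument starts from \emph{partial optimism}, the claim that the planned value exceeds the optimal value with constant probability. It then controls the remaining episodes by conditioning on several events and comparing with a worst-case perturbation. This leads to the following question.

\medskip
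\noindent\textit{Can the regret of reward randomization be bounded directly, without optimism of the whole plan?}
\medskip

We show that it can. At a single state, with the noise of later steps held fixed, the planner solves a perturbed bandit problem, and a resampling argument bounds its shortfall. Gaussian transitions make the state distributions of any two policies comparable, so these shortfalls can be charged to the states that the agent actually visits.

\medskip
\noindent\textbf{Contribution.}
\begin{itemize}
\item We prove the KNR regret theorem of \citet{wang}, with a better dependence on $H$ and $\log K$ (Theorem~\ref{thm:main}). Apart from textbook facts, the only result we quote is the self-normalized inequality of \citet{abbasi}.
\item We show that the constant in this theorem must be exponential in the squared signal-to-noise ratio, as ours is, and that partial optimism is false in general (Proposition~\ref{prop:lower}). This part is not needed for the proof of the theorem.
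\end{itemize}

\noindent\textbf{Related Work.}
The algorithm, the theorem and the split of the regret at the planned value come from \citet{wang}, and we know of no other analysis of \algo. We do not revisit their separate extension to calibrated models. Our resampling step is a one-state version of an argument for linear Thompson sampling \citep{agrawal,abeille}. In particular, \citet{abeille} bound the gap to an optimistic sample by the uncertainty of the action chosen by that sample. \citet{russo} and \citet{zanette} use an independent copy of the noise for the same purpose in randomized value iteration. \citet{kitamura} obtain a short bandit analysis by changing the algorithm to use absolute perturbations. Like them, we use second moments of the noise instead of tail bounds, but we leave the algorithm unchanged.

The confidence set, the potential argument and the use of the $\chi^2$-divergence between Gaussian transitions follow \citet{kakade}. Our change of state distribution is a concentrability argument in the spirit of \citet{munos}. The Hellinger change of measure in Lemma~\ref{lem:kl} is also known; see \citet{foster}.

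\section{Background}

\subsection{Reinforcement Learning}
We consider episodes of length $H$ with states in $\RR^{d_\cS}$, actions in $\cA$, a fixed initial state $s_1$, and known rewards $r_h(s,a)\in[0,1]$. A policy $\pi$ plays $a_h=\pi_h(s_h)$. We write $\EE^\pi$ for the expectation over its trajectory in the true environment, and $V_h^\pi(s)$ for its expected reward from state $s$ at step $h$ onward. An optimal policy is denoted by $\pi^*$ and its values by $V^*_h$. An agent that plays $\pi^1,\dots,\pi^K$ has regret
\[
R(K)=\sum_{k=1}^K\bigl(V_1^*(s_1)-V_1^{\pi^k}(s_1)\bigr).
\]
Throughout, $x^+=\max\{x,0\}$, $\|x\|_A^2=x^\top Ax$, and $\Phi$ is the standard normal distribution function. For matrices, $\|\cdot\|_2$ is the spectral norm. All maps, including the planner below, are measurable.

\subsection{The Online Nonlinear Control Problem}
In the KNR model, the transition kernel is
\[
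P(\cdot\mid s,a)=N\bigl(W^*\phi(s,a),\sigma^2I\bigr),
\]
where the feature $\phi(s,a)\in\RR^{d_\phi}$ is known and $W^*\in\RR^{d_\cS\times d_\phi}$ is unknown. We write $(Pf)(s,a)$ for the mean of $f$ under $P(\cdot\mid s,a)$. The two assumptions below are those of \citet{wang}, with $B$ naming the constant in their condition $\|W^*\|_2=\cO(\sqrt H)$.

\begin{assumption}[Normalized Model]\label{asu:norm}
The features satisfy $\|\phi(s,a)\|_2\le1/\sqrt H$ everywhere, and $\|W^*\|_2\le B\sqrt H$.
\end{assumption}

\begin{assumption}[Planning Oracle]\label{asu:plan}
Given rewards and a matrix $W$, a planner outputs an optimal policy of the corresponding KNR model.
\end{assumption}

We take optimal policies to be greedy in the Bellman equation at every state. This loses nothing. Gaussian densities are positive, so a policy that is optimal from $s_1$ is greedy at $s_1$ for $h=1$ and at Lebesgue-almost every state for $h\ge2$. Null sets affect none of the expectations below.

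\section{Exploration with Randomized Reward}\label{sec:algo}

We recall \algo{} with the parameters prescribed in the theorem of \citet{wang}, including the ridge parameter $\lambda=1$. Let $\phi_h^\tau=\phi(s_h^\tau,a_h^\tau)$ be the feature observed at step $h$ of episode $\tau$. Episode $k$ has three stages.

\medskip
\noindent\textbf{(i) Model Fitting.} Compute
\[
\Lambda_k=I+\sum_{\tau<k}\sum_{h=1}^H\phi_h^\tau(\phi_h^\tau)^\top,\qquad
W^k=\Bigl(\sum_{\tau<k}\sum_{h=1}^Hs_{h+1}^\tau(\phi_h^\tau)^\top\Bigr)\Lambda_k^{-1},
\]
\[
\beta_k=2\|W^*\|_2^2+8\sigma^2\log\bigl(4k^2\,5^{d_\cS}\det\Lambda_k\bigr),\qquad
\sigma_k^2=H^3\beta_k/\sigma^2.
\]

\noindent\textbf{(ii) Planning.} Draw $\xi_1^k,\dots,\xi_H^k$ independently from $N(0,\sigma_k^2\Lambda_k^{-1})$. Let $\pi^k$ be the planner's output for the matrix $W^k$ and the rewards $(r_h+\phi^\top\xi_h^k)^+$.

\medskip
\noindent\textbf{(iii) Interaction.} Run $\pi^k$ for one episode and record the trajectory.

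\section{Theoretical Analysis}\label{sec:theory}

The analysis bounds two errors by the uncertainty along the executed trajectory:
\begin{itemize}
\item the amount by which the planned value falls below the optimal value, and
\item the amount by which it exceeds the true value of the executed policy.
\end{itemize}
Fix an episode $k$ and condition on the earlier episodes. Write $\xi=(\xi_1,\dots,\xi_H)$ for the new noise, $\EE_\xi$ for the expectation over it, and $\pi=\pi^k$. Let $\hV_h$ be the optimal value function of the perturbed model in stage (ii). Define
\[
w(s,a)=\|\phi(s,a)\|_{\Lambda_k^{-1}},\qquad
X=\Bigl(\sum_{h=1}^Hw(s_h,a_h)^2\Bigr)^{1/2},\qquad
Y=\bigl(\EE^\pi X^2\bigr)^{1/2}.
\]
Here $X$ is a function of the trajectory, and $X\le1$ because $\Lambda_k\succeq I$. The quantity $Y$ depends on $\xi$ through $\pi$. Finally, set
\[
\gamma_k=\sqrt{\beta_k}/\sigma\ge1,\qquad
\kappa=e^{2B^2/\sigma^2},\qquad
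\cG_k=\bigl\{\|(W^k-W^*)\Lambda_k^{1/2}\|_2^2\le2\beta_k\bigr\}.
\]
The good event $\cG_k$ is determined by the earlier episodes.

\subsection{Pessimism and Estimation Error}

\begin{lemma}[Pessimism]\label{lem:pess}
On $\cG_k$,
\[
\EE_\xi\bigl[(V_1^*(s_1)-\hV_1(s_1))^+\bigr]\le9\kappa\,\sigma_k\sqrt{Hd_\phi}\,\bigl(\EE_\xi Y^2\bigr)^{1/2}.
\]
\end{lemma}

\begin{lemma}[Estimation Error]\label{lem:est}
Let $Z=(\sum_h\|\xi_h\|_{\Lambda_k}^2)^{1/2}$. On $\cG_k$, for every value of $\xi$,
\[
\min\bigl\{H,\ \hV_1(s_1)-V_1^\pi(s_1)\bigr\}\le(H\gamma_k^2+4Z)\,Y.
\]
\end{lemma}

These lemmas are proved in \S\ref{app:pess} and \S\ref{app:est}.

\subsection{Regret Analysis}

\begin{theorem}\label{thm:main}
Let $L=d_\phi\log(1+K)$ and $\Gamma=2HB^2/\sigma^2+8\log(4K^2\,5^{d_\cS})+8L$. Under Assumptions~\ref{asu:norm} and~\ref{asu:plan}, \algo{} satisfies
\[
\EE[R(K)]\le\bigl(13\kappa H^2\sqrt{d_\phi\Gamma}+H\Gamma\bigr)\sqrt{2KL}+H/2.
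\]
In particular, for all $K\ge2$,
\[
\EE[R(K)]=\cO\bigl((d_\cS+d_\phi)^{3/2}\,H^{5/2}\,\log^{3/2}(K)\,\sqrt K\bigr),
\]
where the constant depends only on $B/\sigma$.
\end{theorem}

The proof is in \S\ref{app:regret}. The theorem of \citet{wang} is the second bound with the larger factor $H^{7/2}\log^2K$, for $K>1/\Phi(-1)$. It likewise absorbs $B$ and $\sigma$ into the constant.

\medskip
\noindent\textbf{A Comparison with the Original Argument.}
The original argument conditions on three families of events, constructs a worst-case perturbation by a min--max problem, and unrolls a Bellman recursion four times. Ours uses one family of events and one recursion. It needs no tail bound on the reward noise and no uniform upper bound on the perturbed values.

\section{A Lower Bound on the Constant}\label{sec:lower}

The original argument would give a constant polynomial in $B$ and $1/\sigma$, so one may ask whether the factor $\kappa$ is a loss. The next result shows that the algorithm itself incurs such a factor.

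\begin{proposition}\label{prop:lower}
There is a family of instances with $H=3$, $d_\cS=1$, $d_\phi=2$, $\sigma=1$ and $B\to\infty$ that satisfies Assumptions~\ref{asu:norm} and~\ref{asu:plan} and has the following properties for $K=\lfloor e^{B^2/20}\rfloor$.
\begin{itemize}
\item[(i)] \algo{} has $\EE[R(K)]=\Omega(K/\log^2K)$. Hence $\EE[R(K)]\ge e^{B^2/42}\log^2(K)\sqrt K$ for large $B$.
\item[(ii)] With probability tending to one, $\|(W^K-W^*)\Lambda_K^{1/2}\|_2^2\le\beta_K$, and yet $\hV_1(s_1)<V_1^*(s_1)$ in episode $K$.
\end{itemize}
\end{proposition}

The proof is in \S\ref{app:lower}. By (i) and Theorem~\ref{thm:main}, the best constant in the theorem of \citet{wang} is $\exp(\Theta(B^2/\sigma^2))$ as $B/\sigma\to\infty$.

Part (ii) contradicts their partial optimism lemma at the prescribed noise level. The proof of that lemma finds, for each fixed trajectory, an event of probability $\Phi(-1)$ on which the perturbation is large, and then averages over trajectories. However, the event depends on the trajectory. When no reward is clipped, the noise changes the value of a fixed policy by $\sum_h\EE[\phi(s_h,a_h)]^\top\xi_h$, and these mean features can vanish even where the model is uncertain.

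\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

\bibitem[Abeille and Lazaric(2017)]{abeille}
M.~Abeille and A.~Lazaric. Linear Thompson sampling revisited. \emph{Electronic Journal of Statistics}, 11(2), 2017.

\bibitem[Agrawal and Goyal(2013)]{agrawal}
S.~Agrawal and N.~Goyal. Thompson sampling for contextual bandits with linear payoffs. \emph{ICML}, 2013.

\bibitem[Foster et~al.(2021)]{foster}
D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

\bibitem[Kakade et~al.(2020)]{kakade}
S.~Kakade, A.~Krishnamurthy, K.~Lowrey, M.~Ohnishi, and W.~Sun. Information theoretic regret bounds for online nonlinear control. \emph{NeurIPS}, 2020.

\bibitem[Kitamura et~al.(2026)]{kitamura}
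T.~Kitamura, S.~Liu, and C.~Szepesv\'ari. Randomized exploration for linear bandits via absolute perturbations. arXiv:2606.28616, 2026.

\bibitem[Mania et~al.(2022)]{mania}
H.~Mania, M.~I. Jordan, and B.~Recht. Active learning for nonlinear system identification with guarantees. \emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem[Munos and Szepesv\'ari(2008)]{munos}
R.~Munos and C.~Szepesv\'ari. Finite-time bounds for fitted value iteration. \emph{Journal of Machine Learning Research}, 9, 2008.

\bibitem[Russo(2019)]{russo}
D.~Russo. Worst-case regret bounds for exploration via randomized value functions. \emph{NeurIPS}, 2019.

\bibitem[Wang and Li(2023)]{wang}
L.~Wang and P.~Li. Exploration in model-based reinforcement learning with randomized reward. arXiv:2301.03142, 2023.

\bibitem[Zanette et~al.(2020)]{zanette}
A.~Zanette, D.~Brandfonbrener, E.~Brunskill, M.~Pirotta, and A.~Lazaric. Frequentist regret bounds for randomized least-squares value iteration. \emph{AISTATS}, 2020.

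\end{thebibliography}

\appendix

\section{Proof of Main Result}

We use the notation of \S\ref{sec:theory} and the standard facts collected in \S\ref{app:aux}.

\subsection{The Fitted Model}
Let $\hP(\cdot\mid s,a)=N(W^k\phi(s,a),\sigma^2I)$. On $\cG_k$,
\begin{equation}\label{eq:kl}
\KL\bigl(P(\cdot\mid s,a)\,\big\|\,\hP(\cdot\mid s,a)\bigr)=\frac{\|(W^k-W^*)\phi(s,a)\|_2^2}{2\sigma^2}\le\gamma_k^2\,w(s,a)^2.
\end{equation}
The planned values satisfy $\hV_{H+1}=0$ and
\begin{equation}\label{eq:bellman}
\hV_h(s)=\max_{a\in\cA}\bigl[(r_h+\phi^\top\xi_h)^++\hP\hV_{h+1}\bigr](s,a),
\end{equation}
with the maximum attained at $\pi_h(s)$. In particular, $\hV_{h+1}$ is nonnegative and does not depend on $\xi_h$.

\subsection{Pessimism}\label{app:pess}

\begin{proof}[Proof of Lemma~\ref{lem:pess}]
Define a target for $\hV_h(s)$, and the shortfall from it, by
\[
T_h(s)=\bigl[r_h+\sigma_kw+\hP\hV_{h+1}\bigr](s,\pi_h^*(s)),\qquad g_h=(T_h-\hV_h)^+.
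\]

\noindent\textbf{Reduction to single states.}
Let $u_h=(V_h^*-\hV_h)^+$. Then $V_{h+1}^*=m+u_{h+1}$, where $m=\min\{V_{h+1}^*,\hV_{h+1}\}$ takes values in $[0,H]$. By \eqref{eq:kl} and Pinsker's inequality,
\[
Pm\le\hP m+H\gamma_kw\le\hP\hV_{h+1}+\sigma_kw.
\]
The Bellman equation for $V^*$ therefore gives $V_h^*(s)\le T_h(s)+(Pu_{h+1})(s,\pi_h^*(s))$. Hence $u_h(s)\le g_h(s)+(Pu_{h+1})(s,\pi_h^*(s))$, and iterating down to $u_{H+1}=0$ yields
\begin{equation}\label{eq:unroll}
u_1(s_1)\le\sum_{h=1}^H\EE^{\pi^*}[g_h(s_h)].
\end{equation}

\noindent\textbf{Resampling one step.}
Let $\xi'$ be an independent copy of $\xi$, and let $\EE_\xi$ average over both. Fix $h$ and $s$, and put $a=\pi_h^*(s)$ and $D_h=\|\xi_h-\xi_h'\|_{\Lambda_k}$. Let $\hV'$ and $\pi'$ be the values and policy obtained when only $\xi_h$ is replaced by $\xi_h'$, so that $\hV'_{h+1}=\hV_{h+1}$. The event
\[
A=\bigl\{\phi(s,a)^\top\xi_h'\ge\sigma_kw(s,a)\bigr\}
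\]
is independent of $\xi$. Its probability is at least $\Phi(-1)$, because $\phi(s,a)^\top\xi'_h\sim N(0,\sigma_k^2w(s,a)^2)$. On $A$,
\[
T_h(s)\le\hV_h'(s)\le\hV_h(s)+D_h\,w(s,\pi_h'(s)).
\]
For the first inequality, try the action $a$ in \eqref{eq:bellman} for $\hV'_h$. For the second, try the action $\pi_h'(s)$ in \eqref{eq:bellman} for $\hV_h$, and note that the two clipped rewards differ by at most $|\phi^\top(\xi_h-\xi_h')|\le D_hw$. Thus $\mathbf 1_A\,g_h(s)\le D_h\,w(s,\pi_h'(s))$. Taking expectations, and then exchanging $\xi_h$ with $\xi_h'$, gives
\begin{equation}\label{eq:local}
\Phi(-1)\,\EE_\xi[g_h(s)]\le\EE_\xi\bigl[D_h\,w(s,\pi_h'(s))\bigr]=\EE_\xi\bigl[D_h\,w(s,\pi_h(s))\bigr].
\end{equation}

\noindent\textbf{Changing the state distribution.}
The law of $s_h$ under $\pi^*$ does not depend on the noise, so we may insert \eqref{eq:local} into the expectation of \eqref{eq:unroll}. We then apply Lemma~\ref{lem:overlap} for each fixed value of the noise, followed by the Cauchy--Schwarz inequality:
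\begin{align*}
\Phi(-1)\,\EE_\xi[u_1(s_1)]
&\le\EE_\xi\sum_hD_h\,\EE^{\pi^*}\bigl[w(s_h,\pi_h(s_h))\bigr]\\
&\le\kappa\,\EE_\xi\sum_hD_h\bigl(\EE^\pi[w(s_h,a_h)^2]\bigr)^{1/2}
\le\kappa\Bigl(\sum_h\EE_\xi D_h^2\Bigr)^{1/2}\bigl(\EE_\xi Y^2\bigr)^{1/2}.
\end{align*}
Finally, $\EE_\xi D_h^2=2\sigma_k^2d_\phi$ and $\sqrt2/\Phi(-1)<9$.
\end{proof}

\subsection{Estimation Error}\label{app:est}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
If $\gamma_k^2Y\ge1$, the right side is at least $H$. So assume $\gamma_k^2Y<1$. Let $\widehat\EE^\pi$ be the expectation over the trajectory of $\pi$ under $\hP$, and let $G=\sum_hr_h(s_h,a_h)\in[0,H]$. By Cauchy--Schwarz, the total perturbed reward of a trajectory is at most $G+ZX$. By \eqref{eq:kl} and the chain rule, the KL divergence of the true trajectory law from the fitted one is at most $\gamma_k^2Y^2$. Lemma~\ref{lem:kl}, applied to $G/H$ and to $X$, gives
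\begin{align*}
\hV_1(s_1)-V_1^\pi(s_1)&\le\bigl(\widehat\EE^\pi G-\EE^\pi G\bigr)+Z\,\widehat\EE^\pi X\\
&\le H\gamma_kY+Z\,(2Y+2\gamma_k^2Y^2)\le(H\gamma_k^2+4Z)\,Y.\qedhere
\end{align*}
\end{proof}

\subsection{Regret Analysis}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The regret of episode $k$ is at most $H$. Hence, with all values taken at $s_1$,
\[
V_1^*-V_1^\pi\le(V_1^*-\hV_1)^++\min\{H,\hV_1-V_1^\pi\}.
\]
We have $\EE_\xi Z^2=Hd_\phi\sigma_k^2=H^4d_\phi\gamma_k^2$, and $\gamma_k^2\le\Gamma$ by Lemma~\ref{lem:potential}. On $\cG_k$, Lemmas~\ref{lem:pess} and~\ref{lem:est} and Cauchy--Schwarz therefore give
\[
\EE_\xi[V_1^*-V_1^\pi]\le C\,(\EE_\xi Y^2)^{1/2},\qquad C=13\kappa H^2\sqrt{d_\phi\Gamma}+H\Gamma.
\]
Let $X_k$ be the value of $X$ on the trajectory observed in episode $k$. Then $\EE_\xi Y^2$ is the conditional mean of $X_k^2$ given the earlier episodes. By Jensen's inequality and Lemmas~\ref{lem:conf} and~\ref{lem:potential},
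\[
\EE[R(K)]\le C\Bigl(K\,\EE\sum_{k=1}^KX_k^2\Bigr)^{1/2}+H\sum_{k=1}^K\PP(\cG_k^c)\le C\sqrt{2KL}+H/2.
\]
The stated rate follows from $\Gamma=\cO(H(d_\cS+d_\phi)\log K)$ and $L=\cO(d_\phi\log K)$.
\end{proof}

\section{Proof of Result in \S\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $b=B/\sqrt2$ be large, so that $K=\lfloor e^{b^2/10}\rfloor$. Take $s_1=0$ and $\cA=\{0,1\}$, and let $\chi(s)=\operatorname{sign}(s)\mathbf 1\{|s|\le1\}$, with $\chi(0)=0$. Define
\[
\phi(s,a)=\frac a{\sqrt3}\bigl(\mathbf 1\{s=0\},\ b^{-3}\chi(s)\bigr)^\top,\qquad W^*=\sqrt3\,(b,\ b),
\]
\[
r_1=0,\qquad r_2(s,a)=a\bigl(1-b^{-5}|\chi(s)|\bigr),\qquad r_3(s,a)=(1-a)\frac{3-\cos s}4.
\]
Assumption~\ref{asu:norm} holds. Let the planner break ties in favor of action $1$. States after $s_1$ are almost surely nonzero in both the true and the fitted model, so we ignore the state $0$ at steps $2$ and $3$.

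\medskip
\noindent\textbf{True values.}
Put $q(\mu)=\PP(|N(\mu,1)|\le1)$ and $v=1+(3-e^{-1/2})/4$. Since $\EE\cos N(\mu,1)=e^{-1/2}\cos\mu$, the action sequence $(i,1,0)$ has true value $v+\Delta\,q(ib)$, where
\[
\Delta=e^{-1/2}\bigl(1-\cos(b^{-2})\bigr)/4-b^{-5}=\Theta(b^{-4}).
\]
Thus $V_1^*(s_1)\ge v+\Delta\,q(0)$, and each play of $(1,1,0)$ has regret $\Omega(b^{-4})$.

\medskip
\noindent\textbf{A likely event.}
Let $\cE$ be the event that, in every episode $k\le K$, the noise of the first transition is at least $-b/2$ and $\|\xi_h^k\|_{\Lambda_k}\le b\sigma_k$ for $h=1,2,3$. Gaussian tail bounds give
\[
\PP(\cE^c)\le Ke^{-b^2/8}+3Ke^{-b^2/2}\to0.
\]
Since $\det\Lambda_k\le k^2$, we have $\sigma_k=\cO(b)$ for $k\le K$. On $\cE$, it follows that $|\phi(s,a)^\top\xi_h^k|\le b^{-2}\sigma_k\le1/8$ for all $s\ne0$.

\medskip
\noindent\textbf{On $\cE$, every episode plays $(1,1,0)$.}
Suppose this holds before episode $k$. Each earlier episode then had $s_2\ge b/2$, and its only nonzero feature was $\phi(0,1)=(1,0)^\top/\sqrt3$. So the second entry of $W^k$ is zero, and
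\[
\mu_k:=W^k\phi(0,1)=\frac1{k+2}\sum_{\tau<k}s_2^\tau.
\]
In particular, $\mu_1=0$ and $\mu_k\ge b/8$ for $k\ge2$.

From a state $s\ne0$, the fitted next state is $N(0,1)$ under both actions. The planner therefore maximizes the immediate perturbed reward there. It chooses action $1$ at step $2$ and action $0$ at step $3$, and neither chosen reward is clipped. The perturbation at step $2$ has the form $t\chi(s)$ with $|t|\le1/8$, and has mean zero under $N(0,1)$. The planned values of the two initial actions are thus
\begin{align*}
\widehat Q(0)&=v-b^{-5}q(0),\\
\widehat Q(1)&=v+\bigl(\phi(0,1)^\top\xi_1^k\bigr)^++\EE_{s\sim N(\mu_k,1)}\bigl[t\chi(s)-b^{-5}|\chi(s)|\bigr].
\end{align*}
For $k=1$, the last expectation equals $-b^{-5}q(0)$, so $\widehat Q(1)\ge\widehat Q(0)$. For $k\ge2$, its absolute value is at most $q(\mu_k)\le\Phi(1-b/8)=o(b^{-5})$, so $\widehat Q(1)>\widehat Q(0)$. This completes the induction.

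\medskip
\noindent\textbf{Conclusion.}
We obtain $\EE[R(K)]=\Omega(Kb^{-4})=\Omega(K/\log^2K)$, which proves (i). The tie-breaking rule matters only in episode $1$, and only if $\phi(0,1)^\top\xi_1^1\le0$. That event has probability $1/2$, so (i) in fact holds for every planner.

In episode $K$, on $\cE$, we have $w(0,1)=(K+2)^{-1/2}$. Hence
\[
\hV_1(s_1)=\widehat Q(1)\le v+b\sigma_K(K+2)^{-1/2}+o(b^{-5})<v+\Delta\,q(0)\le V_1^*(s_1).
\]
Together with the last statement of Lemma~\ref{lem:conf}, this proves (ii).
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[Overlap of State Distributions]\label{lem:overlap}
For any policies $\pi$ and $\bar\pi$, any step $h$ and any $f\ge0$,
\[
\EE^{\bar\pi}[f(s_h)]\le\kappa\bigl(\EE^\pi[f(s_h)^2]\bigr)^{1/2}.
\]
\end{lemma}
\begin{proof}
The case $h=1$ is immediate. For $h\ge2$, the law of $s_h$ under any policy is a mixture of the laws $N(\mu,\sigma^2I)$ with $\|\mu\|_2\le B$. Write $p_\mu$ for their densities. For two such means $\mu$ and $\nu$, we have $\int p_\mu^2/p_\nu=e^{\|\mu-\nu\|_2^2/\sigma^2}\le\kappa^2$. Cauchy--Schwarz then gives $\int fp_\mu\le\kappa(\int f^2p_\nu)^{1/2}$. Average over $\mu$ under $\bar\pi$, square, and average over $\nu$ under $\pi$.
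\end{proof}

\begin{lemma}[Change of Measure]\label{lem:kl}
For probability densities $p,q$ with respect to a common measure, and $0\le f\le1$,
\[
\Bigl|\int fq-\int fp\Bigr|\le\sqrt{\KL(p\|q)},\qquad
\int fq\le2\int fp+2\,\KL(p\|q).
\]
\end{lemma}
\begin{proof}
The first bound follows from Pinsker's inequality. For the second, use $q\le2p+2(\sqrt p-\sqrt q)^2$. Since $1-x\le-\log x$, we have $\int(\sqrt p-\sqrt q)^2=2\int p\,(1-\sqrt{q/p})\le\KL(p\|q)$.
\end{proof}

\begin{lemma}[Confidence Set]\label{lem:conf}
We have $\PP(\cG_k^c)\le1/(4k^2)$. If $d_\cS=1$, this remains true with $\beta_k$ in place of $2\beta_k$ in the definition of $\cG_k$.
\end{lemma}
\begin{proof}
We use Theorem~1 of \citet{abbasi}. Let $x_t$ be predictable vectors, and let $\eta_t$ be adapted scalars that are conditionally $N(0,\sigma^2)$. Put $A_n=I+\sum_{t\le n}x_tx_t^\top$. That theorem gives, with probability at least $1-\delta$ and for all $n$,
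\[
\Bigl\|\sum_{t\le n}\eta_tx_t\Bigr\|_{A_n^{-1}}^2\le2\sigma^2\log\bigl(\sqrt{\det A_n}/\delta\bigr).
\]
Let $\epsilon_h^\tau$ be the transition noises and $S=\sum_{\tau<k}\sum_h\epsilon_h^\tau(\phi_h^\tau)^\top$. Take a $1/2$-net of the unit sphere of $\RR^{d_\cS}$ with at most $5^{d_\cS}$ points. For each $y$ in the net, apply the inequality to the scalars $y^\top\epsilon_h^\tau$ with $\delta=1/(4k^2\,5^{d_\cS})$. With probability at least $1-1/(4k^2)$,
\[
\|S\Lambda_k^{-1/2}\|_2^2\le4\max_y\|S^\top y\|_{\Lambda_k^{-1}}^2\le8\sigma^2\log(\det\Lambda_k/\delta).
\]
Now $(W^k-W^*)\Lambda_k^{1/2}=(S-W^*)\Lambda_k^{-1/2}$, whose squared norm is at most $2\|W^*\|_2^2+2\|S\Lambda_k^{-1/2}\|_2^2\le2\beta_k$. If $d_\cS=1$, the factor $4$ from the net is not needed, and the bound is at most $\beta_k$.
\end{proof}

\begin{lemma}[Elliptical Potential]\label{lem:potential}
Let $X_k^2=\sum_h\|\phi_h^k\|_{\Lambda_k^{-1}}^2$. Then $\log\det\Lambda_k\le L$ for $k\le K+1$, and $\sum_{k\le K}X_k^2\le2L$.
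\end{lemma}
\begin{proof}
The first claim holds because $\Lambda_k\preceq kI$. The matrix $M_k=\Lambda_k^{-1/2}(\Lambda_{k+1}-\Lambda_k)\Lambda_k^{-1/2}$ is positive semidefinite with trace $X_k^2\le1$. Therefore
\[
X_k^2\le2\log(1+X_k^2)\le2\log\det(I+M_k)=2\log\frac{\det\Lambda_{k+1}}{\det\Lambda_k},
\]
and the sum over $k$ telescopes.
\end{proof}

\end{document}
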